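\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,pifont}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\declaretheorem{lemma}
\declaretheorem{proposition}
\declaretheorem{definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\begin{document}

\begin{center}
{\LARGE A Short Proof of Price Alignment under Virtual Trading}\\[1ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

\noindent
Capponi, Iyengar, Yang and Bienstock model a two-settlement electricity market with renewable suppliers, a strategic load-serving entity, and virtual traders who submit decrement bids. Their main theorem states that, with infinitely many traders, the Day-Ahead (DA) price equals the expected Real-Time (RT) price. We prove it by letting the least profitable trader buy slightly more. The proof takes no derivatives and needs no description of the suppliers' equilibrium. As in the original, the infinite market is a limit of finite equilibria, and market clearing is taken to determine the RT price. The suppliers' bids may vary with the number $N$ of traders, provided they converge to admissible bids. Without renewable suppliers these conventions are unnecessary: every equilibrium has a price gap of order at most $1/N$. We do not prove that equilibria exist in general.

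\medskip
\noindent{\bf Keywords:} Virtual trading, electricity market, price alignment, supply function equilibrium, competitive limit

\section{Introduction}

Wholesale electricity in the U.S. is traded twice: on forecasts in a day-ahead (DA) market, and again in a real-time (RT) market once demand and renewable output are known. A large load-serving entity (LSE) can exploit this sequence by holding back part of its DA purchase to lower the DA price.

{\it Virtual trading} is meant to remove the resulting price gap. \citet{ciyb}, henceforth CIYB, study it in a supply function model with random demand and random renewable capacities. Their main theorem on virtual trading (Proposition~7, and Proposition~5 for the market without renewables) states that with infinitely many virtual traders the DA price $p_f^*$ and the RT price $p_s^*$ satisfy
\[
p_f^*=\E[p_s^*].
\]
Their proof averages the traders' first order conditions and lets the number $N$ of traders grow. It needs the expected RT price to be differentiable in the DA price, with a derivative that stays bounded as $N\to\infty$. It draws on a lemma about that derivative (their Lemma~3) and a lemma about the total virtual load (their Lemma~4), which in turn invokes their analysis of the LSE.

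We argue directly. Among $N$ traders, one earns at most a share $1/N$ of the total profit. This trader could enlarge its bid by a share $1/\sqrt N$ of the DA volume. Since doing so does not pay, the gap left after the extra purchase is at most of order $1/\sqrt N$. The gap before the purchase is nonnegative, because no trader accepts a loss. The extra purchase vanishes in the limit, so the gap is zero.

Proposition~\ref{prop:main} is the resulting theorem. It holds for any joint distribution of bounded demand and capacities, and the traders need not be identical. We make explicit two conventions of CIYB. First, ``infinitely many traders'' means a limit as $N\to\infty$. CIYB do not index the suppliers' bids by $N$, and we let them vary as long as they converge to admissible bids. Second, the clearing condition determines $p_s^*$. Should it leave an interval of prices, we show that $p_f^*$ lies between the expectations of the two endpoints.

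We add two complements, neither of which is used in the main proof. Proposition~\ref{prop:rate} bounds the gap by a constant times $1/(N+1)$ when there are no renewable suppliers, or when they never fall short and the conventional supplier sells in the DA market. Proposition~\ref{prop:example} gives a market with ample renewable capacity, no virtual traders, and many equilibria with no price gap.

\subsection{Literature Review}

Equilibrium models of virtual trading include \citet{tang} and \citet{mather}, and \citet{ito} study limited arbitrage between sequential electricity markets. Apart from CIYB, the closest work is \citet{you}. They solve a quantity game with deterministic demand and linear price curves in closed form, and find a gap of order $1/N$. Proposition~\ref{prop:rate} adapts their step of summing the optimality conditions of loads and virtual traders. Table~\ref{tab:lit} compares the three treatments.

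\begin{table}[h!]
\centering\small
\begin{tabular}{lccccc}
\hline
Paper\textbackslash Feature & Function & Random & Renewable & No Derivative & Bound for\\
 & Bids & Demand & Suppliers & of RT Price & Finite $N$\\ \hline
\citet{you} & \xmark & \xmark & \xmark & \xmark & \cmark\\
\citet{ciyb} & \cmark & \cmark & \cmark & \xmark & \xmark\\
This paper & \cmark & \cmark & \cmark & \cmark & \cmark\\ \hline
\end{tabular}
\caption{Proofs of price alignment with a strategic load.}
\label{tab:lit}
\end{table}

Our method comes from the theory of competitive limits of Cournot markets \citep{ruffin,novshek}. The idea that a firm with negligible profit would expand into any remaining margin is classical there, and appears as an entry argument in \citet{novshek}. \citet{kouts} proves an asymptotic law of one price for strategic market games. Our contribution is to show that this idea suffices in the model of CIYB. No result from these papers is used in our proofs.

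We recall the market rules in \S\ref{sc:inst} and the model in \S\ref{sc:model}. We analyze finite markets in \S\ref{sc:analysis}, state the alignment results in \S\ref{sc:impact}, and conclude in \S\ref{sc:concl}. The proofs are in Appendix~\ref{sc:proofs}.

\section{Institutional Details}\label{sc:inst}

A system operator clears each market at a uniform price. DA awards are forward contracts. Demand that they leave uncovered is bought in the RT market, as is any power that a renewable supplier has sold but cannot produce. A decrement bid is a DA purchase that is sold back automatically at the RT price. As in the formal model of CIYB, all virtual traders below submit decrement bids.

\section{Model}\label{sc:model}

The participants are an LSE, a conventional supplier, $N_S\ge0$ renewable suppliers, and $N$ virtual traders. The equilibrium conditions hold at each delivery time $t$, so we fix $t$ and omit it. Demand $D\in[0,\overline D]$, where $\overline D>0$, and the renewable capacities $Q_i\ge0$ are random, and are revealed between the two markets.

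\subsection{DA Market}

The conventional supply function $C$ is continuous and vanishes on $[0,\underline p_c]$. Above $\underline p_c$ it is differentiable, concave and strictly increasing. It is unbounded, since the supplier has no capacity limit. Define $\bar p$ by $C(\bar p)=\overline D$.

An admissible bid $S_i$ of a renewable supplier is continuous and nondecreasing, has $S_i(0)=0$, and is strictly increasing on $[0,\underline p_c]$.\footnote{CIYB also require differentiability and symmetry. Their proof of Proposition~7 uses a positive slope on $[0,\underline p_c]$.} The LSE bids a quantity $D_l\ge0$, continuous in $t$. Trader $v$ bids a differentiable, strictly decreasing function $B_v:[0,\infty)\to[0,\infty)$, which is therefore positive. Write $X:=\sum_iS_i+C$ and $B:=\sum_vB_v$. The DA price $p_f^*$ solves
\begin{equation}\label{eq:DA}
X(p)=D_l+B(p).
\end{equation}
For $N\ge1$ there is exactly one solution, because $X-B$ is continuous, strictly increasing, negative at $0$, and unbounded. Moreover, $X(p_f^*)\ge B(p_f^*)>0$.

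\subsection{RT Market}

After observing demand and capacities, supplier $i$ offers additional power through a nonnegative, nondecreasing function $\bar S_i$. In CIYB this offer is capped by the residual capacity $Q_i^r:=\min_t\big(Q_i(t)-S_i(p_f^*(t))\big)^+$. If the DA price is $q$, the physical supply at RT price $x$ is
\[
G(x,q):=\sum_i\min\{S_i(q),Q_i\}+\sum_i\bar S_i(x)+C(\max\{x,q\}).
\]
It is nondecreasing in both arguments and continuous in $q$. The lowest and highest RT clearing prices are
\[
P(q):=\inf\{x\ge0:G(x,q)\ge D\},\qquad P^+(q):=\inf\{x\ge0:G(x,q)>D\}.
\]
Since $G(x,q)\ge C(x)$, we have
\begin{equation}\label{eq:bound}
0\le P(q)\le P^+(q)\le\bar p .
\end{equation}
We set $p_s^*:=P(p_f^*)$ and $R(q):=\E[P(q)]$. As in CIYB, the RT price is zero when the DA deliveries cover demand.

We say that {\it clearing determines the RT price} if $P(p_f^*)=P^+(p_f^*)$ almost surely. CIYB presuppose this when they define $p_s^*$ by the equation $G(p_s^*,p_f^*)=D$.\footnote{It holds, for example, if each $\bar S_i$ increases strictly until it reaches $Q_i^r$, and $D$ has no atoms conditional on the capacities. Indeed, $P<P^+$ means that $G(\cdot,p_f^*)=D$ on an interval. This forces $D=\sum_i(\min\{S_i(p_f^*),Q_i\}+Q_i^r)+C(p_f^*)$, an event of probability zero.}

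\subsection{Decision Problems and Equilibrium Definition}

Trader $v$ maximizes its profit $(R(p_f^*)-p_f^*)B_v(p_f^*)$. The LSE minimizes its cost
\begin{equation}\label{eq:LSE}
p_f^*D_l+\E\big[(D-D_l)^+p_s^*\big].
\end{equation}
Renewable supplier $i$ maximizes $\bar S_i(p_s^*)p_s^*$ in the RT market. In the DA market it maximizes
\[
S_i(p_f^*)p_f^*+\E\big[\bar S_i(p_s^*)p_s^*-(S_i(p_f^*)-Q_i)^+p_s^*\big].
\]

\begin{definition}[\textbf{Equilibrium}]\label{def:eq}
A profile of bids is an equilibrium if neither a trader, nor the LSE, nor a renewable supplier can improve its objective at any delivery time by changing its own bid.
\end{definition}

This combines Definitions~1 and~2 of CIYB. There the RT bids are functions of the DA supply functions and of the realized demand and capacities. Hence, if a trader or the LSE moves the DA price to $q$, the RT price becomes $P(q)$. Appendix~\ref{sc:robust} lets the RT bids react as well.

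Infinitely many identical positive bids have no finite sum, so the infinite market must be understood as a limit, as it is in CIYB's proof.

\begin{definition}[\textbf{Infinitely many virtual traders}]\label{def:limit}
A price $p_f^*$ and admissible bids $(S_i,\bar S_i)_i$ form an equilibrium with infinitely many virtual traders if there are $N$-trader equilibria, for a sequence $N\to\infty$, whose DA prices $p_N$ converge to $p_f^*$ and whose supplier bids converge pointwise to $S_i$ and, almost surely, to $\bar S_i$.
\end{definition}

Nothing is required of the bids of the traders or the LSE along the sequence. If the suppliers' bids do not depend on $N$, every sequence of equilibria has a subsequence with such a limit, because $p_N\le\bar p$ by Lemma~\ref{lem:main}(i) below.

\section{Equilibrium Analysis}\label{sc:analysis}

The following lemma is all that the main theorem needs from the equilibrium conditions.

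\begin{restatable}[\textbf{A small purchase nearly closes the gap}]{lemma}{MainLemma}\label{lem:main}
In any equilibrium with $N\ge1$ virtual traders and DA price $p$,
\begin{enumerate}[(i)]
\item $R(p)\ge p$;
\item there is a price $q>p$ with $X(q)\le(1+1/\sqrt N)X(p)$ and $R(q)\le q+\bar p/\sqrt N$.
\end{enumerate}
\end{restatable}

The lemma uses only the traders' optimality and the bound \eqref{eq:bound}. It therefore holds whichever equilibrium the suppliers play. This is useful because their equilibrium need not be unique, even in the absence of traders.

\begin{restatable}[\textbf{Equilibria without a price gap}]{proposition}{ExampleProp}\label{prop:example}
Suppose that $N=0$, $N_S=2$, $\overline D=1\le\underline p_c$, and $Q_i\ge2$ at all times. Let $d$ solve $d=\E[(D-d)^+]$. For every $a\ge1$, the bids
\[
S_i(q)=aq,\qquad \bar S_i(x)=\min\{ax,Q_i^r\},\qquad D_l=d
\]
form an equilibrium in which $p_f^*=\E[p_s^*]=d/(2a)$.
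\end{restatable}

These are linear duopoly bids of the kind studied by \citet{km}, used in both markets. For markets with renewables and no traders, CIYB assert a unique equilibrium supply function (their Proposition~3) and a strictly positive gap (their Proposition~6). The example shows that neither follows from the equilibrium definitions alone. It does not rule out versions that require capacities to bind or that select among equilibria. Our proof of alignment uses neither statement.

\section{Impact of Virtual Trading on the Price Gap}\label{sc:impact}

As $N$ grows, the two prices in Lemma~\ref{lem:main} merge. The gap is nonnegative at one and asymptotically nonpositive at the other, which gives the main theorem.

\begin{restatable}[\textbf{Price alignment}]{proposition}{MainProp}\label{prop:main}
In any equilibrium with infinitely many virtual traders (Definition~\ref{def:limit}), with or without renewable suppliers,
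\[
\E[P(p_f^*)]\le p_f^*\le\E[P^+(p_f^*)].
\]
In particular, if clearing determines the RT price, then
\[
p_f^*=\E[p_s^*],
\]
and the price gaps of the approximating $N$-trader equilibria converge to zero.
\end{restatable}

The equality is the statement of Propositions~5 and~7 of CIYB. It does not rely on the LSE's optimality. Using that optimality as well gives a rate, provided the renewable suppliers deliver what they have sold.

\begin{restatable}[\textbf{Rate of alignment without shortfalls}]{proposition}{RateProp}\label{prop:rate}
Consider an equilibrium with $N\ge1$ virtual traders in which $p_f^*>\underline p_c$ and $Q_i\ge S_i(p_f^*)$ almost surely for every $i$. Both conditions are automatic if there are no renewable suppliers. Then
\[
0\le\E[p_s^*]-p_f^*\le\frac{X(p_f^*)}{(N+1)\,C'(p_f^*)}\le\frac{\overline D}{(N+1)\,C'(\bar p)}.
\]
\end{restatable}

Traders hesitate to buy more because doing so lowers the RT price at which they resell. Without shortfalls, that same fall benefits the LSE at least as much as it hurts all the traders together. The RT response therefore drops out when the $N+1$ optimality conditions are added.

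In the market without renewables, the gap thus vanishes along {\it every} sequence of equilibria with $N\to\infty$, even if demand has atoms. The first upper bound is exactly the gap that \citet{you} find in their linear model with one load and equal slopes in the two markets.

\section{Conclusion}\label{sc:concl}

Price alignment in the model of CIYB follows from a bounded RT price and from each trader's freedom to scale down or enlarge its bid. Like the original theorem, ours describes equilibria and does not establish their existence. We leave open whether the gap must vanish when renewable suppliers can fall short and, in addition, their bids have no admissible limit or the limiting RT price is undetermined.

\begin{thebibliography}{9}

\bibitem[Capponi et~al.(2025)]{ciyb}
Capponi A, Iyengar G, Yang B, Bienstock D (2025) Virtual trading in multi-settlement electricity markets. arXiv:2508.11979.

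\bibitem[Ito and Reguant(2016)]{ito}
Ito K, Reguant M (2016) Sequential markets, market power, and arbitrage. {\it American Economic Review} 106(7):1921--1957.

\bibitem[Klemperer and Meyer(1989)]{km}
Klemperer PD, Meyer MA (1989) Supply function equilibria in oligopoly under uncertainty. {\it Econometrica} 57(6):1243--1277.

\bibitem[Koutsougeras(2002)]{kouts}
Koutsougeras LC (2002) Convergence to no arbitrage equilibria in market games. Discussion Paper 02-12, Department of Economics, University of Copenhagen.

\bibitem[Mather et~al.(2017)]{mather}
Mather J, Bitar E, Poolla K (2017) Virtual bidding: Equilibrium, learning, and the wisdom of crowds. {\it IFAC-PapersOnLine} 50(1):225--232.

\bibitem[Novshek(1980)]{novshek}
Novshek W (1980) Cournot equilibrium with free entry. {\it Review of Economic Studies} 47(3):473--486.

\bibitem[Ruffin(1971)]{ruffin}
Ruffin RJ (1971) Cournot oligopoly and competitive behaviour. {\it Review of Economic Studies} 38(4):493--502.

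\bibitem[Tang et~al.(2016)]{tang}
Tang W, Rajagopal R, Poolla K, Varaiya P (2016) Model and data analysis of two-settlement electricity market with virtual bidding. {\it Proc. 55th IEEE Conference on Decision and Control}, 6645--6650.

\bibitem[You et~al.(2019)]{you}
You P, Gayme DF, Mallada E (2019) The role of strategic load participants in two-stage settlement electricity markets. arXiv:1903.08341.

\end{thebibliography}

\newpage
\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Robustness with respect to the RT Response}\label{sc:robust}

Suppose that suppliers revise their RT bids after a trader deviates. The bound \eqref{eq:bound} holds for all RT bids. Hence Lemma~\ref{lem:main} and its proof are unchanged, with $R(q)$ read as the expected RT price after the deviation. The proof of Proposition~\ref{prop:main} is also unchanged, provided the RT bids that follow the deviation in part~(ii) of the lemma have the same limit as the equilibrium RT bids.

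\section{Proofs}\label{sc:proofs}

The first two proofs make up the whole proof of the main theorem.

\MainLemma*
\begin{proof}[Proof of Lemma~\ref{lem:main}]
(i) If trader $v$ bids $\theta B_v$ with $0<\theta<1$, the DA price falls and the trader loses at most $\theta pB_v(0)$. Letting $\theta\to0$ shows that its equilibrium profit $(R(p)-p)B_v(p)$ is nonnegative. Since $B_v(p)>0$, we get $R(p)\ge p$.

(ii) By \eqref{eq:DA} and \eqref{eq:bound}, the traders together earn $(R(p)-p)B(p)\le\bar pX(p)$. So one of them earns at most $\bar pX(p)/N$. Let it add the constant $\varepsilon:=X(p)/\sqrt N>0$ to its bid. The DA price rises to some $q>p$, where
\[
X(q)=D_l+B(q)+\varepsilon\le X(p)+\varepsilon .
\]
The trader now holds at least $\varepsilon$ units. If $R(q)-q$ exceeded $\bar p/\sqrt N$, it would earn more than $\varepsilon\bar p/\sqrt N=\bar pX(p)/N$, contradicting equilibrium.
\end{proof}

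\MainProp*
\begin{proof}[Proof of Proposition~\ref{prop:main}]
Write $p:=p_f^*$. Index the $N$-trader equilibrium by $N$, and let $q_N>p_N$ be given by Lemma~\ref{lem:main}(ii). Monotone functions that converge pointwise to a continuous function converge locally uniformly. This applies to the DA supply bids.

We first show that $q_N\to p$. Every $q>p$ satisfies $X(q)>X(p)$. Indeed, with renewable suppliers $X$ is strictly increasing, and without them $C(p_N)>0$ gives $p\ge\underline p_c$. Therefore
\[
X_N(q_N)\le(1+1/\sqrt N)X_N(p_N)\longrightarrow X(p)<X(q)=\lim X_N(q),
\]
so $p_N<q_N<q$ for all large $N$.

Now let $r_N$ be either $p_N$ or $q_N$. Almost surely, $G_N(x,r_N)\to G(x,p)$ for every $x\ge0$. If $x<P(p)$, this limit is below $D$, so eventually $P_N(r_N)\ge x$. If $x>P^+(p)$, it is above $D$, so eventually $P_N(r_N)\le x$. All these prices lie in $[0,\bar p]$, and Fatou's lemma gives
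\begin{equation}\label{eq:fatou}
\E[P(p)]\le\liminf R_N(r_N)\le\limsup R_N(r_N)\le\E[P^+(p)].
\end{equation}
Combining this with the two parts of Lemma~\ref{lem:main},
\[
\E[P(p)]\le\liminf R_N(q_N)\le p\le\limsup R_N(p_N)\le\E[P^+(p)].
\]
If $P(p)=P^+(p)$ almost surely, both ends equal $\E[p_s^*]$, and \eqref{eq:fatou} also gives $R_N(p_N)-p_N\to0$.
\end{proof}

\ExampleProp*
\begin{proof}[Proof of Proposition~\ref{prop:example}]
The continuous function $y\mapsto y-\E[(D-y)^+]$ increases with slope at least $1$, is nonpositive at $0$, and is positive at $1$. So it has a unique root $d\in[0,1]$. The root is continuous in $t$ for the continuous demand processes of CIYB, since $|d(t)-d(t')|\le\E|D(t)-D(t')|$.

Whatever one supplier bids in the DA market, total DA sales are $d\le1$ and the DA price is at most $d/a\le\underline p_c$. Hence there is no shortfall, $Q_i^r\ge1$, and the RT demand is $(D-d)^+\le1$. A supplier's DA bid thus has no effect on its RT revenue, and we can treat the markets separately.

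In either market, let $y\in[0,1]$ be the demand. At a clearing price $x$, the rival sells at least $\min\{ax,1\}$. A supplier therefore earns at most $x(y-ax)^+\le y^2/(4a)$. The stated bid attains this bound at the price $y/(2a)<\underline p_c$, so it is optimal.

If the LSE bids $y\in[0,1]$, its cost is
\[
\frac{y^2+\E\big[((D-y)^+)^2\big]}{2a}.
\]
This is convex in $y$, with zero derivative at $d$. Bids above $1$ cost more than the bid $1$. So $d$ is optimal, and $p_f^*=d/(2a)=\E[(D-d)^+]/(2a)=\E[p_s^*]$.
\end{proof}

\RateProp*
\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Write $p:=p_f^*$. Without renewable suppliers, $C(p)=X(p)>0$, so $p>\underline p_c$. The lower bound is Lemma~\ref{lem:main}(i). Since there is no shortfall, $G(0,p)\ge X(p)$, and so almost surely
\begin{equation}\label{eq:exposed}
P(p)>0\quad\Longrightarrow\quad D>X(p)=D_l+B(p).
\end{equation}

For $q>p$, let $\beta:=B(p)-B(q)>0$ and $z:=X(q)-X(p)+\beta$. Take $q$ close enough to $p$ that $z\le B(p)$. By \eqref{eq:DA}, the LSE or any one trader can move the DA price to $q$ by adding $z$ to its bid. Put $g:=R(q)-q$ and $\Delta:=R(p)-R(q)$.

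The optimality of trader $v$ gives $g\,(B_v(q)+z)\le(g+\Delta+q-p)B_v(p)$. Summing over $v$,
\begin{equation}\label{eq:traders}
g\,(Nz-\beta)\le(q-p)B(p)+B(p)\Delta .
\end{equation}
We have $0\le P(q)\le P(p)$, because $G$ is nondecreasing in the DA price. By \eqref{eq:exposed} and $z\le B(p)$, the positive part in \eqref{eq:LSE} can then be dropped both before and after the LSE's deviation. The LSE's optimality becomes
\begin{equation}\label{eq:load}
gz\le(q-p)D_l-\E\big[(D-D_l)(P(p)-P(q))\big]\le(q-p)D_l-B(p)\Delta ,
\end{equation}
where the last step uses \eqref{eq:exposed} again. Adding \eqref{eq:traders} and \eqref{eq:load} gives $g\,((N+1)z-\beta)\le(q-p)X(p)$. Since $(N+1)z-\beta\ge(N+1)(C(q)-C(p))>0$,
\[
R(q)-q\le\frac{X(p)}{N+1}\cdot\frac{q-p}{C(q)-C(p)} .
\]

Let $q\downarrow p$. If $0\le x<P(p)$, then $G(x,q)<D$ for $q$ near $p$, so $x\le P(q)\le P(p)$. Thus $P(q)\to P(p)$, and $R(q)\to R(p)$ by bounded convergence. This proves the first upper bound.

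Finally, $0<p\le R(p)\le\bar p$. Hence $P(p)>0$ with positive probability, and \eqref{eq:exposed} gives $X(p)<\overline D$. As $C$ is concave and strictly increasing above $\underline p_c$, we also have $C'(p)\ge C'(\bar p)>0$. This proves the second upper bound.
\end{proof}

\end{document}
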